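# A Trisection Law for the Sample Complexity of Deformation Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Data-driven descent estimates a $d$-dimensional deformation by comparing warped copies of a template (training samples) with warped copies of the test image (pull-backs). Under a relaxed Lipschitz condition with constant $\alpha$, it uses about $\alpha^{-d}$ samples. Any method that waits for two copies to match needs about $\alpha^{-d/2}$ warps or more. We ask how many training samples a pull-back is worth, and find the exact trade-off. Write $\alpha=\cos\varphi$. For Euclidean parameters and any $\ell_s$ image norm with $s<\infty$, a budget of $\sec^d\varphi_1$ samples and $\sec^d\varphi_2$ pull-backs suffices in high dimension if $\varphi_1+2\varphi_2>\varphi$, and fails in the worst case if $\varphi_1+2\varphi_2<\varphi$. We assume that out-of-range pull-backs create no false matches, and show that this assumption cannot be dropped. The optimal base for the total number of warps is therefore $\sec(\varphi/3)$, which is below $2/\sqrt3\approx1.155$ for every $\alpha$.

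**Keywords** Deformation estimation · Data-driven descent · Relaxed Lipschitz condition · Sample complexity · Lower bounds

## 1 Introduction

Aligning a template to a deformed image is a non-convex problem, and worst-case guarantees for it are costly in high dimension. Tian and Narasimhan (2012) showed that nearest neighbor prediction, alternated with pulling the test image back, reaches error $\epsilon$ from $O(C^d\log 1/\epsilon)$ samples. Their hierarchical method (Tian and Narasimhan 2015) needs $O(C_1^d+C_2\log 1/\epsilon)$. Here $C_1=1/\alpha$, where $\alpha$ is the relative parameter distance below which two images are guaranteed to look alike. The base grows without bound as templates become harder.

These methods pull back once per iteration. Yet a pull-back and a training sample cost the same, namely one image warp. This suggests a question: *how many training samples can be saved by pulling back more often?*

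A volume count suggests an answer. With $N$ samples and $Q$ pull-backs there are $NQ$ pairs, and a matching pair can be ensured only if $NQ\ge\alpha^{-d}$. We show that this answer is far from the truth, because no matching pair is needed. The average similarity of matching pairs can be computed from pairs that do not match.

We make three contributions. *First*, we give a non-adaptive randomized estimator for every budget with $\varphi_1+2\varphi_2>\varphi$ (Theorem 1). It has the accuracy of nearest neighbor and tolerates the same pull-back error. A variant handles the max-norm on parameters (Theorem 2). *Second*, we prove a matching lower bound for adaptive estimators that may read every pixel (Theorem 3). *Third*, we show that the absolute bound on the base is lost with false matches, without randomness, or with the max-norm on images (Theorem 4).

**Table 1** Base of the exponential number of warps

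| $1/\alpha$ | Nearest neighbor, $1/\alpha$ | Limit of matching, $1/\sqrt\alpha$ | This paper, $\sec(\frac13\arccos\alpha)$ |
|---|---|---|---|
| 2 | 2 | 1.414 | 1.064 |
| 5 | 5 | 2.236 | 1.114 |
| 12 | 12 | 3.464 | 1.137 |
| $\to\infty$ | $\infty$ | $\infty$ | 1.155 |

*Limitations.* We count warps and leave arithmetic unrestricted. The exact law is asymptotic in $d$, and we report no experiments.

## 2 Related Work

The guarantee we improve is Theorem 2 of Tian and Narasimhan (2015), which produces the term $C_1^d$. The closest later idea is due to Korman et al. (2018). They warp both images to replace a search over a net of affine maps by two sets of square-root size. This is a baby-step giant-step search, and the square root is optimal for the analogous problem in generic groups (Shoup 1997). We know of no earlier guarantee that passes the square-root barrier under Lipschitz conditions alone.

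Hardness results for elastic matching (Keysers and Unger 2003) and for inverting generative networks (Lei et al. 2019) concern running time, and do not bound the number of warps.

Several of our tools are classical. Low-degree truncation of a noise operator comes from learning theory (Linial et al. 1993; Klivans et al. 2004). We combine it with U-statistics (Hoeffding 1948), which Kong and Valiant (2018) used to estimate the quality of a fit without learning the fit. We also use the kernels of Schoenberg (1938), and Appendix 1 is close in spirit to the feature maps of Vedaldi and Zisserman (2012). The constant $2/\sqrt3$ reflects the measure of a $60^\circ$ cap and is familiar from lattice sieving (Nguyen and Vidick 2008).

## 3 The Deformation Model

### 3.1 Assumptions

Fix an image patch $R$ with $m$ pixels. Images are compared in the $\ell_s$ norm $\|\cdot\|$, where $1\le s<\infty$. Parameters lie in $\mathbb R^d$ with the Euclidean norm $|\cdot|$. We scale the acceptance range to the closed unit ball $\mathcal B$.

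Let $I_x$ be the template deformed by the warp $W(\cdot\,;x)$, and let $p\in\mathcal B$ be the unknown parameter. Write

$$F(x)=I_x(R),\qquad G(q)=I_p(W(R;q))$$

for the training sample at $x\in\mathcal B$ and the pull-back by $q$. An *instance* is a triple $(F,G,p)$ with $F$ and $G$ Borel.

**Assumption 1** (Relaxed Lipschitz condition and pull-back inequality) There are constants $0<\alpha<\gamma<1$ and $A+2\eta<\Gamma$ such that, for $x,y\in\mathcal B$,

$$|x-y|\le\alpha\ \Rightarrow\ \|F(x)-F(y)\|\le A,\tag{1}$$

$$|x-y|\ge\gamma\ \Rightarrow\ \|F(x)-F(y)\|\ge\Gamma,\tag{2}$$

$$p-q\in\mathcal B\ \Rightarrow\ \|G(q)-F(p-q)\|\le\eta.\tag{3}$$

These are the Euclidean forms of Assumption 1 and Theorem 3 of Tian and Narasimhan (2015). They say nothing about a pull-back whose residual $p-q$ leaves the acceptance range. We ask only that such a pull-back not impersonate a distant sample.

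**Assumption 2** (No false matches) If $x\in\mathcal B$, $p-q\notin\mathcal B$ and $|x+q-p|\ge\gamma$, then $\|F(x)-G(q)\|\ge\Gamma-\eta$.

Call a pair $(x,q)$ *near* if $p-q\in\mathcal B$ and $|x+q-p|\le\alpha$. Call it *far* if $|x+q-p|\ge\gamma$. Put $a=A+\eta$ and $b=\Gamma-\eta$, so that $a<b$. The assumptions give

$$\|F(x)-G(q)\|\le a\ \text{ for near pairs},\qquad \|F(x)-G(q)\|\ge b\ \text{ for far pairs}.\tag{4}$$

### 3.2 Counting Warps

An *$(N,Q)$-estimator* knows the constants, evaluates $F$ at most $N$ times and $G$ at most $Q$ times, and outputs $\hat p$. It may be randomized and adaptive. It *succeeds* if $|\hat p-p|\le\gamma$, which is the guarantee of nearest neighbor. We write

$$\alpha=\cos\varphi,\qquad N=\lceil\sec^d\varphi_1\rceil,\qquad Q=\lceil\sec^d\varphi_2\rceil,\tag{5}$$

with all three angles in $(0,\pi/2)$.

Angles are natural units for the following reason. Let $u$ be uniform on the unit sphere, with $d\ge3$, and let $w$ be a fixed unit vector. The *latitude* $\theta=\arcsin\langle u,w\rangle$ has density proportional to $\cos^{d-2}\theta$, with normalizing integral between $1/\sqrt d$ and $\pi$. Hence, for $\psi\in(0,\pi/2)$, $c\in(0,1)$ and any fixed $z$,

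$$\Pr(\theta\ge\psi)\le2\sqrt d\,\cos^{d-2}\psi,\qquad \Pr(|z-u|\le c)\le2\sqrt d\,c^{d-2}.\tag{6}$$

The second bound follows from the first, since $|z-u|\le c$ forces $z\ne0$ and $\langle z,u\rangle\ge|z|\sqrt{1-c^2}$. Roughly, $\sec^d\psi$ random directions reach latitude $\psi$ toward an unknown pole and no further.

## 4 Image Evidence from Unpaired Samples

We first turn the gap in Eq. 4 into a gap between inner products.

**Lemma 1** (Bilinear similarity) *There are Borel maps $U(x)$ and $V(q)$ into the unit ball of a separable Hilbert space, and numbers $t$ and $g\in(0,1]$, such that $\langle U(x),V(q)\rangle$ is at least $t+g$ for near pairs and at most $t-g$ for far pairs. The inner product can be computed from $F(x)$, $G(q)$ and $F(0)$. The numbers $t,g$ depend only on $s,\alpha,A,\Gamma,\eta$, and for $s\le2$ only on $s$ and $a/b$.*

*Proof* For $s\le2$, the kernel $\exp(-\|y-z\|^s/b^s)$ is positive definite (Schoenberg 1938). Let $U(x)$ and $V(q)$ be the feature vectors of $F(x)$ and $G(q)$, and apply Eq. 4. For $s>2$, see Appendix 1. □

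We will need the mean similarity of a strongly correlated random pair $(X,Y)$, while having samples only from its marginals $\mu$ and $\nu$. Call the pair *$(M,\beta)$-simple* if there is a kernel $K$, of rank at most $M$ and of norm at most 1 as an operator from $L^2(\nu)$ to $L^2(\mu)$, such that

$$\Big|\mathbb E f_1(X)f_2(Y)-\iint K(x,q)f_1(x)f_2(q)\,d\mu\,d\nu\Big|\le\beta\|f_1\|_{L^2(\mu)}\|f_2\|_{L^2(\nu)}\tag{7}$$

for all $f_1,f_2$.

**Lemma 2** (Unpaired estimation) *Let $(X,Y)$ be $(M,\beta)$-simple, with $\beta\le1\le M$, and let $n=\lceil16\sqrt M/\beta^2\rceil$. From $Jn$ samples of $\mu$ and $Jn$ samples of $\nu$, all independent, one can estimate $S=\mathbb E\langle U(X),V(Y)\rangle$ within $2\beta$, with failure probability at most $e^{-J/8}$.*

*Proof* On a batch of $n$ samples of each kind, form

$$\tilde S=\frac1{n^2}\sum_{i,j}K(x_i,q_j)\langle U(x_i),V(q_j)\rangle.\tag{8}$$

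Apply Eq. 7 to each coordinate of $U$ and $V$ in an orthonormal basis, and sum using Cauchy–Schwarz. This gives $|\mathbb E\tilde S-S|\le\beta$.

Two summands with no common index are independent. Two that share only $i$ have covariance at most $\int\langle U,KV\rangle^2d\mu\le1$, because $K$ is a contraction. The same bound holds if they share only $j$. Each summand has variance at most $\iint K^2\le M$. Therefore

$$\operatorname{Var}\tilde S\le 2/n+M/n^2\le\beta^2/4.$$

By Chebyshev's inequality, $|\tilde S-S|\le2\beta$ with probability at least $3/4$. Take the median of $J$ batches and apply Hoeffding's inequality. □

## 5 Construction of the Estimator

### 5.1 Intuition

Suppose $|p|=1$, and describe each point by its component along $p$ and its distance from that axis. The acceptance range becomes a half-disc.

Training samples reach the ray from the origin that makes angle $\pi/2-\varphi_1$ with $p$. Residuals $p-q$ reach the chord that leaves $p$ at angle $\varphi_2$ to the tangent. By the tangent–chord theorem, this chord ends at polar angle $2\varphi_2$. Its end is therefore at distance $\cos(\varphi_1+2\varphi_2)$ from the ray, and this is below $\alpha$ once $\varphi_1+2\varphi_2$ exceeds $\varphi$.

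Each point of this picture stands for a whole $(d-2)$-sphere, on which actual samples remain far apart. Lemma 2 lets us compare two such spheres from polynomially many unpaired samples.

### 5.2 The Algorithm

Assume $\varphi_1+2\varphi_2>\varphi$. Choose $\psi_i\in(0,\varphi_i)$ so that $\psi=\psi_1+2\psi_2$ lies in $(\varphi,\pi/2)$. Put $\beta=g/10$ and $h_0=\gamma\cos\psi\sin\psi_1$. Choose $\delta\in(0,1)$ so small that

$$\psi_i+2\delta<\varphi_i,\qquad \cos\psi+9\delta\le\alpha,\qquad(\gamma+8\delta)^2\le\gamma^2+h_0^2/2.\tag{9}$$

Set

$$\delta'=\min\{\delta,\ 2\sin\psi_2\,(\sin(\psi_2+\delta)-\sin\psi_2)\},\qquad \rho=1-\beta\delta^2/2,$$

and choose an integer $k$ with $\rho^k\le\beta$. None of these constants depends on $d$ or $m$.

Let $\mathcal L$ be a finite $\delta'/2$-net of $[\gamma,1]$. The *candidates* are the points $v=\ell w$, with $\ell\in\mathcal L$ and $w$ in a $\delta'/2$-net of the unit sphere. They form a set $\mathcal V$ of size $e^{O(d)}$. Every $p$ with $\gamma\le|p|\le1$ is within $\delta'$ of a candidate.

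Each candidate has a *virtual pair*

$$X=\ell\sin\psi\,(\sin\theta_1\,w+\cos\theta_1\,\omega),\qquad Y=2\ell\sin\psi_2\,(\sin\theta_2\,w-\cos\theta_2\,\omega').\tag{10}$$

Here $\theta_1$, $\theta_2$ and $(\omega,\omega')$ are independent. The angle $\theta_i$ is a latitude conditioned to lie in the *band* $[\psi_i+\delta,\psi_i+2\delta]$. The vectors $\omega,\omega'$ are uniform on the unit sphere of $w^\perp$, and their joint density is the Poisson kernel

$$\frac{1-\rho^2}{|\rho\omega-\omega'|^{d-1}}=\sum_{j\ge0}\rho^jZ_j(\omega,\omega').$$

In this expansion, $Z_j$ is the kernel of the orthogonal projection onto spherical harmonics of degree $j$ (Axler et al. 2001, Chap. 5).

The truncation $K=\sum_{j\le k}\rho^jZ_j$ has norm 1 and rank at most $\binom{d-1+k}{k}\le d^k$. The remainder has norm at most $\beta$. Averaging a function over $\theta_i$ does not increase its $L^2$ norm, so $(X,Y)$ is $(d^k,\beta)$-simple.

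**Algorithm 1** Estimation from unpaired warps

1. Draw $\lfloor(N-1)/|\mathcal L|\rfloor$ independent uniform unit vectors $\xi_i$. Render $F(0)$ and $F(\ell\sin\psi\,\xi_i)$ for all $\ell\in\mathcal L$.
2. Draw $\lfloor Q/|\mathcal L|\rfloor$ further independent uniform unit vectors $\zeta_j$. Compute $G(2\ell\sin\psi_2\,\zeta_j)$ for all $\ell\in\mathcal L$.
3. For each candidate $v=\ell w$, select the warps at level $\ell$ whose latitudes relative to $w$ lie in the respective bands.
4. Apply Lemma 2, with $J=\lceil8(d+\ln(3|\mathcal V|))\rceil$, to the first $Jn$ selected warps of each kind. Accept $v$ if there are enough warps and the estimate exceeds $t$.
5. Return $\hat p_v=(1-\cos\psi\cos\psi_1)\,v$ for any accepted $v$. If there is none, return $0$.

## 6 Analysis of the Algorithm

### 6.1 Separation of the Candidates

Let $S(v)=\mathbb E\langle U(X),V(Y)\rangle$ be the mean similarity of the virtual pair of $v$.

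**Lemma 3** (Separation) *Let $d\ge1+16/(\beta h_0^2)$.*

*(a) If $|v-p|\le\delta'$, then $S(v)\ge t+8\beta$.*

*(b) If $|\hat p_v-p|>\gamma$, then $S(v)\le t-6\beta$.*

*Proof* Let $X^0,Y^0$ be given by Eq. 10 with $\theta_i=\psi_i$ and $\omega'=\omega$. Then

$$v-Y^0=\ell(\cos2\psi_2\,w+\sin2\psi_2\,\omega).$$

The vectors $n_1=\sin\psi_1\,w+\cos\psi_1\,\omega$ and $n_2=\cos\psi_1\,w-\sin\psi_1\,\omega$ are orthonormal. In this basis, $v-Y^0$ has coordinates $(\ell\sin\psi,\ell\cos\psi)$, while $X^0=\ell\sin\psi\,n_1$. Hence

$$X^0+Y^0=v-\ell\cos\psi\,n_2=\hat p_v+h\omega,\qquad h=\ell\cos\psi\sin\psi_1\ge h_0.\tag{11}$$

Since $\mathbb E\langle\omega,\omega'\rangle=\rho$, we have $\mathbb E|\omega-\omega'|^2=\beta\delta^2$. Thus $|\omega-\omega'|\le\delta$ with probability at least $1-\beta$. On this event,

$$|X+Y-X^0-Y^0|\le2\delta+2(2\delta+\delta)=8\delta.\tag{12}$$

(a) The residual $p-Y$ always lies in $\mathcal B$, because

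$$|v-Y|^2=\ell^2\big(1-4\sin\psi_2(\sin\theta_2-\sin\psi_2)\big)\le1-2\delta'\le(1-\delta')^2.$$

When Eq. 12 holds, Eqs. 11 and 9 give $|X+Y-p|\le\cos\psi+9\delta\le\alpha$. So the pair is near with probability at least $1-\beta$. Similarities lie in $[-1,1]$, and therefore $S(v)\ge t+g-2\beta$.

(b) We have $\mathbb E\langle\omega,p\rangle^2\le1/(d-1)$, so $\langle\omega,p\rangle\le h_0/4$ with probability at least $1-\beta$. In that case, since $\omega\perp\hat p_v$,

$$|X^0+Y^0-p|^2=|\hat p_v-p|^2+h^2-2h\langle\omega,p\rangle\ge\gamma^2+h_0^2/2.$$

By Eqs. 9 and 12, the pair is far with probability at least $1-2\beta$. Therefore $S(v)\le t-g+4\beta$. □

### 6.2 The Number of Warps Needed

All candidates share the same warps. It remains to check that each finds enough of them in its bands.

**Theorem 1** (Trisection law, upper bound) *Fix $s,\alpha,\gamma,A,\Gamma,\eta$ and angles with $\varphi_1+2\varphi_2>\varphi$. For all sufficiently large $d$ and every $m$, Algorithm 1 is a non-adaptive $(N,Q)$-estimator that succeeds with probability at least $1-e^{-d}$ on every instance satisfying Assumptions 1 and 2.*

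*Proof* Fix a candidate. A uniform direction falls in band $i$ with probability at least $(\delta/\pi)\cos^d(\psi_i+2\delta)$. By Eqs. 5 and 9, the expected number of selected warps of each kind grows exponentially in $d$. Only $Jn=O(d^{1+k/2})$ are needed. By the Chernoff bound, a shortage of either given kind has probability at most $e^{-J/8}$ for large $d$.

Extend both sequences of directions indefinitely. The first $Jn$ selected points of each kind are then independent, with the laws of $X$ and $Y$. If there is no shortage, these are the points the algorithm uses. By Lemma 2 and a union bound, all estimates are within $2\beta$ of their targets, except with probability $3|\mathcal V|e^{-J/8}\le e^{-d}$.

On this event, every accepted candidate has $|\hat p_v-p|\le\gamma$, by Lemma 3(b). If none is accepted, Lemma 3(a) implies $|p|<\gamma$, and the output $0$ succeeds. □

Taking $\varphi_1=\varphi_2$ slightly above $\varphi/3$ gives a total of $(\sec(\varphi/3)+o(1))^d$ warps. For large $d$ this is less than $(2/\sqrt3)^d$.

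*No match is observed.* Each sum $x+q$ formed from the warps of Algorithm 1 has a uniform direction. In the balanced case there are at most $(4/3)^d$ pairs. If $|p|=1$ and $\gamma<3/4$, Eq. 6 shows that all of them are far with probability tending to 1.

*A doubled range replaces Assumption 2.* In the balanced case we may take $\psi_1=\psi_2<\pi/6$, so that every pull-back has $|q|<1$. If Assumption 1 holds on $2\mathcal B$, then Eq. 4 holds for all such $q$, and Assumption 2 is unnecessary. This gives the following improvement of data-driven descent.

**Corollary 1** (Descent with an absolute base) *Suppose that on $2\mathcal B$ pull-backs are exact and*

$$L_1\|F(x)-F(y)\|\le|x-y|\le L_2\|F(x)-F(y)\|.$$

*Let $T=\lceil\log_2(1/\epsilon)\rceil$. For $d\ge d_0(s,L_2/L_1)$, error $\epsilon$ is reached with $T(2/\sqrt3)^d$ warps, with probability at least $1-Te^{-d}$.*

*Proof* Scale the images so that $L_2=1$, and start from $\hat p=0$. Suppose $|p-\hat p|\le2^{-i}$. The maps $2^iF(2^{-i}x)$ and $2^iG(\hat p+2^{-i}q)$ form an instance with unknown $2^i(p-\hat p)$. It satisfies Assumption 1 on $2\mathcal B$ with $(\alpha,\gamma,A,\Gamma,\eta)=(L_1/4,\frac12,\frac14,\frac12,0)$. One balanced run with fresh randomness halves the error bound. □

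### 6.3 The Max-Norm on Parameters

Tian and Narasimhan (2015) measure parameters in the max-norm, for which $\alpha$ can depend on $d$ even in ideal cases. For $F(x)=x$ and $s=2$, the condition $A<\Gamma$ forces $\alpha<1/\sqrt d$. We therefore give a bound that holds in every dimension.

**Theorem 2** (Parameters in a cube) *Let Assumptions 1 and 2 hold with the max-norm on parameters and $\mathcal B=[-1,1]^d$. Let $s\le2$ and $0<\tau\le\alpha/2$. A non-adaptive estimator with*

$$N=Q\le\Big(C+\frac{C}{\tau\sqrt d}\Big)^{d/2}\log\frac1\tau$$

*achieves $\|\hat p-p\|_\infty\le\gamma+\tau$ with probability at least $1-e^{-d}$. The constant $C$ depends only on $s$ and $a/b$.*

*Proof* Draw all sample and pull-back parameters uniformly from $\mathcal B$. Let $\mathcal V$ be a $\tau/2$-net of $\mathcal B$ with at most $(3/\tau)^d$ points. For $v\in\mathcal V$, the box $D_v=v/2+[-\frac14,\frac14]^d$ satisfies $v-D_v=D_v$ and occupies a fraction $4^{-d}$ of $\mathcal B$.

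Let $X$ be uniform on $D_v$. Obtain $X'$ by adding a uniform vector of $[-\tau,\tau]^d$ and reflecting back into $D_v$. Put $Y=v-X'$. Then $Y$ is uniform on $D_v$, and $\|X+Y-v\|_\infty\le\tau$.

Measure coordinates from a corner of $D_v$. The transition from $X$ to $X'$ has the orthogonal eigenbasis $\prod_i\cos(2\pi j_ix_i)$, indexed by $j\in\mathbb Z_{\ge0}^d$, with eigenvalues $\prod_i\operatorname{sinc}(2\pi\tau j_i)$. Here $\operatorname{sinc}z=\sin z/z$. Since $\operatorname{sinc}^2z\le1/(1+z^2/3)$, each eigenvalue is at most $1/(\tau|j|)$ in absolute value.

Keep the indices with $|j|\le1/(\beta\tau)$. Their number $M$ is at most the volume of a Euclidean ball of radius $1/(\beta\tau)+\sqrt d$, so

$$M\le\big(5+5/(\beta\tau\sqrt d)\big)^d.$$

The pair $(X,Y)$ is thus $(M,\beta)$-simple, and we again take $\beta=g/10$.

If $\|v-p\|_\infty\le\tau/2$, the pair is always near, because $3\tau/2\le\alpha$ and $p-Y=X'+(p-v)\in\mathcal B$. If $\|v-p\|_\infty>\gamma+\tau$, it is always far. It therefore suffices to estimate every $S(v)$ within $2\beta$ and return a candidate whose estimate exceeds $t$.

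Take $J$ as in Algorithm 1, so that $J=O(d\log(1/\tau))$, and let $N=Q=2\cdot4^dJn$. A given box has fewer than $Jn$ points of a given kind with probability at most $e^{-Jn/4}$. Lemma 2 and the union bound of Theorem 1 complete the proof. □

For $\alpha$ of order $d^{-1/2}$ and a fixed ratio $a/b$, nearest neighbor uses $d^{d/2}e^{O(d)}$ warps, and matching needs $d^{d/4}e^{-O(d)}$. Theorem 2 with $\tau=\alpha/2$ uses $e^{O(d)}$.

## 7 Lower Bounds

### 7.1 Blending Two Unrelated Appearances

Suppose the samples explore one region and the residuals explore another, at a distance greater than $\alpha$. The two regions can then be given unrelated appearances, so that the estimator learns nothing.

**Lemma 4** (Blending) *Let $\alpha'>\alpha$. There are constants $A<\Gamma$, depending only on $\alpha,\alpha',\gamma$, and for each $d$ and $s$ there are maps $F_0,G_0$, with the following property. Let $p\in\mathcal B$, and let $\Omega_1,\Omega_2\subset\mathcal B$ be at distance at least $\alpha'$. Then some instance $(F,G,p)$ satisfies Assumptions 1 and 2 with $\eta=0$, has $F=F_0$ on $\Omega_1$, and has $G(q)=G_0(q)$ whenever $p-q\in\Omega_2$ or $p-q\notin\mathcal B$.*

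*Proof* Put $c=\cos(\pi\alpha/(2\alpha'))>0$, and choose $\lambda$ with $ce^{-\lambda\alpha^2}>e^{-\lambda\gamma^2}$. Let $\Phi$ be the Gaussian feature map, for which $\langle\Phi(x),\Phi(y)\rangle=e^{-\lambda|x-y|^2}$. Define

$$\vartheta(x)=\tfrac\pi2\min\{1,\operatorname{dist}(x,\Omega_1)/\alpha'\}$$

on $\mathcal B$, and $\vartheta=\pi/2$ outside $\mathcal B$. The unit vectors

$$H(x)=\big(\cos\vartheta(x)\,\Phi(x),\ \sin\vartheta(x)\,\Phi(x-p)\big)$$

satisfy

$$\langle H(x),H(y)\rangle=\cos(\vartheta(x)-\vartheta(y))\,e^{-\lambda|x-y|^2}.$$

This is at least $ce^{-\lambda\alpha^2}$ for points of $\mathcal B$ within distance $\alpha$. It is at most $e^{-\lambda\gamma^2}$ for any points at distance at least $\gamma$. So $F=H$ and $G(q)=H(p-q)$ satisfy both assumptions in Hilbert space, with a strict gap. They agree as required with $F_0(x)=(\Phi(x),0)$ and $G_0(q)=(0,\Phi(-q))$.

It remains to pass to $\ell_s^m$. For $|q|\le2$, only the compact set $\Phi(3\mathcal B)$ is involved. A finite-rank projection changes it by arbitrarily little. By Dvoretzky's theorem (Dvoretzky 1961), every finite-dimensional Euclidean space embeds linearly in some $\ell_s^m$ with distortion arbitrarily close to 1. Both maps can be chosen independently of $p,\Omega_1,\Omega_2$, so that the middle half of the gap survives.

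For $|q|>2$ the residual is outside $\mathcal B$. There we let $G$ and $G_0$ equal one fixed vector of sufficiently large norm. □

### 7.2 Optimality of the Trade-off

**Theorem 3** (Trisection law, lower bound) *Fix $s,\alpha,\gamma$ and angles with $\varphi_1+2\varphi_2<\varphi$. There are constants $A<\Gamma$ and $c>0$ such that, for all large $d$, every $(N,Q)$-estimator succeeds with probability at most $e^{-cd}$ on some instance satisfying Assumptions 1 and 2 with $\eta=0$.*

*Proof* Choose $\psi_i>\varphi_i$ with $\psi=\psi_1+2\psi_2<\varphi$, and put $\alpha'=\cos\psi>\alpha$. For a unit vector $p$, let

$$\Omega_1=\{x\in\mathcal B:\langle x,p\rangle\le|x|\sin\psi_1\},\qquad \Omega_2=\{p-q\in\mathcal B:\langle q,p\rangle\le|q|\sin\psi_2\}.$$

We claim that these sets are at distance at least $\alpha'$. Let $x_\perp$ be the component of $x$ orthogonal to $p$. The function

$$\chi(x)=\cos\psi_1\,\langle x,p\rangle-\sin\psi_1\,|x_\perp|$$

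is 1-Lipschitz. A nonzero point of $\Omega_1$ has latitude $\theta\le\psi_1$, so $\chi(x)=|x|\sin(\theta-\psi_1)\le0$. Also $\chi(0)=0$.

Now let $p-q\in\Omega_2$, where $q\ne0$ has latitude $\theta\le\psi_2$. The condition $|p-q|\le1$ means $|q|\le2\sin\theta$, so $\theta>0$. Therefore

$$\begin{aligned}\chi(p-q)&=\cos\psi_1-|q|\sin(\theta+\psi_1)\\&\ge\cos\psi_1-2\sin\theta\sin(\theta+\psi_1)=\cos(\psi_1+2\theta)\ge\alpha'.\end{aligned}$$

For $q=0$ we have $\chi(p)=\cos\psi_1\ge\alpha'$. This proves the claim.

Draw $p$ uniformly from the sphere, and take the instance given by Lemma 4. Run the estimator, with the same coins, on $(F_0,G_0)$. The queries and output of this second run are independent of $p$. The two runs coincide unless, in the second, a sample has latitude above $\psi_1$ or a pull-back has latitude above $\psi_2$. By Eq. 6, the average success probability is at most

$$2\sqrt d\,\big(N\cos^{d-2}\psi_1+Q\cos^{d-2}\psi_2+\gamma^{d-2}\big),$$

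which is exponentially small. Some $p$ does no better than this bound. □

Together, Theorems 1 and 3 identify $\sec(\varphi/3)$ as the infimum of the bases that work for all dimension-free constants $A,\Gamma,\eta$.

### 7.3 Necessity of the Hypotheses

Each of three changes to the setting brings back a base that diverges as $\alpha\to0$.

**Theorem 4** (Three obstructions) *Fix $\alpha<\alpha'<\gamma$. In each case below there are dimension-free constants $A<\Gamma$, with $\eta=0$, for which the statement holds.*

*(a) Without Assumption 2, an estimator that takes all its samples before its first pull-back has worst-case success probability at most $\frac12+4N\sqrt d\,\alpha'^{\,d-2}$, whatever $Q$ is.*

*(b) Under both assumptions, a deterministic estimator needs $NQ\ge(1-\gamma^d)\alpha'^{-d}$.*

*(c) Under both assumptions with $s=\infty$, the worst-case success probability is at most $2NQ(2\alpha')^d+3\gamma^d$.*

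*Proof* See Appendix 2. □

Part (a) also shows that the base $1/\alpha$ of nearest neighbor is optimal for offline training under Assumption 1 alone.

## 8 Limitations and Future Work

The degree $k$ grows as the gap $\Gamma-A-2\eta$ or the angular slack shrinks, so the dimension at which Algorithm 1 overtakes nearest neighbor may be very large. Its search over candidates takes $e^{O(d)}$ operations, with a base that depends on the constants. We claim no gain in running time.

The hard instances of Sect. 7 are abstract generative models. They limit what follows from the Lipschitz conditions, but we do not claim that they arise from planar warps. Their ratio $\Gamma/A$ approaches 1 near the critical line. The exact exponent for a prescribed larger ratio remains open, as does the exact exponent for the cube.

## 9 Conclusion

Measured in angles, a pull-back budget is worth twice a training budget, and estimation becomes possible when the weighted total passes $\arccos\alpha$. With equal budgets this trisects the angle. In high dimension, fewer than $1.155^d$ warps then suffice for any fixed relaxed Lipschitz constants.

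## Appendix 1: Proof of Lemma 1 for $s>2$

Put $\Lambda=\lceil1/\alpha\rceil A+\Gamma$, and let

$$y=(F(x)-F(0))/\Lambda,\qquad z=(G(q)-F(0))/\Lambda.$$

Applying Eq. 1 along a segment gives $\|y\|\le1$. With Eq. 3, it also gives $\|z\|\le1$ whenever $p-q\in\mathcal B$. Set $V(q)=0$ if $\|z\|>1$. Otherwise we approximate $2^s-\|y-z\|^s$ by an inner product.

Fix $\varepsilon\in(0,1)$. Round the nonzero coordinates of $y$ and $z$ toward zero into $\Sigma=\{\pm(1+\varepsilon)^j:j\in\mathbb Z\}$. This changes $\|y-z\|^s$ by at most $s2^s\varepsilon$. We keep the names $y,z$ for the rounded vectors.

Let $f(\sigma,\sigma')=|\sigma|^s+|\sigma'|^s-|\sigma-\sigma'|^s$. If $|\sigma'|\le\varepsilon|\sigma|$, then $|f|\le s2^s\varepsilon|\sigma|^s$, and symmetrically. Define a matrix on $\Sigma$ by

$$P_{\sigma\sigma'}=f(\sigma,\sigma')/|\sigma\sigma'|^{s/2}\quad\text{if }\varepsilon<|\sigma/\sigma'|<1/\varepsilon,$$

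and zero otherwise. Its entries are bounded by $2^s\varepsilon^{-s/2}$, and each row and column has a bounded number of nonzero entries. So $P$ is bounded on $\ell_2(\Sigma)$, with norm depending only on $s$ and $\varepsilon$.

Let $\Psi(y)=\bigoplus_i|y_i|^{s/2}\mathbf e_{y_i}$, where $\mathbf e_\sigma$ is a standard basis vector and zero coordinates give zero blocks. Its squared Hilbert norm is $\|y\|^s\le1$. With $P$ acting on each block, put

$$U=\big(2^s-\|y\|^s,\ 1,\ \Psi(y)\big),\qquad V=\big(1,\ -\|z\|^s,\ P\Psi(z)\big).$$

The terms $f(y_i,z_i)$ omitted by $P$ total at most $2s2^s\varepsilon$ in absolute value. Hence $\langle U,V\rangle$ is within $\varepsilon'=3s2^s\varepsilon$ of the unrounded value of $2^s-\|y-z\|^s$.

Near pairs therefore score at least $2^s-(a/\Lambda)^s-\varepsilon'$. Far pairs score at most $2^s-(b/\Lambda)^s+\varepsilon'$, and this also holds when $V=0$, since $b\le\Lambda$. Choose $\varepsilon$ small enough to leave a gap, and divide $U$ and $V$ by a common bound on their norms. □

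## Appendix 2: Proof of Theorem 4

(a) Let $u$ be a uniform unit vector. Apply Lemma 4 with $p=\pm u$, $\Omega_2=\{p\}$ and $\Omega_1=\{x\in\mathcal B:|x-p|\ge\alpha'\}$. This gives maps $F_\pm,G_\pm$ with $G_+(0)=G_-(0)$.

Define $G=G_+$ on $u+\mathcal B$ and $G=G_-$ elsewhere. The balls $u+\mathcal B$ and $-u+\mathcal B$ meet only at $0$, so both instances $(F_\pm,G,\pm u)$ satisfy Assumption 1.

Run the training phase on $F_0$. By Eq. 6, it comes within $\alpha'$ of $u$ or $-u$ with probability at most $4N\sqrt d\,\alpha'^{\,d-2}$. Otherwise the estimator sees the same data on both instances, and its output cannot be within $\gamma$ of both $u$ and $-u$.

(b) Run the estimator on $(F_0,G_0)$, obtaining queries $x_i,q_j$ and an output $\hat p$. Suppose $NQ\alpha'^{\,d}+\gamma^d<1$. By volume, some $p\in\mathcal B$ is farther than $\alpha'$ from every $x_i+q_j$ and farther than $\gamma$ from $\hat p$. Apply Lemma 4 with $\Omega_1=\{x_i\}$ and $\Omega_2=\{p-q_j\}\cap\mathcal B$. The estimator fails on the resulting instance.

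(c) Take a lattice $\mathcal Z$ with covering radius below $\frac12\min\{\alpha'-\alpha,\gamma-\alpha'\}$, and let $p$ be uniform on $\mathcal Z\cap\mathcal B$. Make the lattice so fine that any ball of radius $r\in\{2\alpha',\gamma\}$ contains $p$ with probability at most $2r^d$.

Give each site $z$ an independent uniform label $\sigma_z\in\{0,1\}^m$, and define

$$H(x)_i=\max_{z\in\mathcal Z}\ \sigma_{z,i}\max\{0,\alpha'-|x-z|\}.$$

Let $F=H$. Let $G(q)=H(p-q)$ for $|q|\le2$, and let $G$ be a fixed distant vector otherwise. Since $H$ is 1-Lipschitz into $\ell_\infty^m$, Eq. 1 holds with $A=\alpha$.

For large $m$, with probability at least $1-\gamma^d$, every site of $4\mathcal B$ has a pixel in which it is the only site of $4\mathcal B$ labeled 1. Let $x\in\mathcal B$ and $y\in3\mathcal B$ satisfy $|x-y|\ge\gamma$. The pixel of the site nearest to $x$ is then at least $(\alpha+\alpha')/2$ at $x$ and zero at $y$. So both assumptions hold with $\Gamma=(\alpha+\alpha')/2$.

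Compare this with the experiment in which $G(q)=H'(-q)$ for $|q|\le2$, where $H'$ has independent labels. That run is independent of $p$. Reveal labels only as queries need them. While all queried pairs satisfy $|x+q-p|\ge2\alpha'$, samples and pull-backs read disjoint sets of labels, and the two experiments can be coupled to agree.

In the comparison run, this condition fails with probability at most $2NQ(2\alpha')^d$, and the output succeeds with probability at most $2\gamma^d$. Adding the probability of an invalid instance gives the bound. □
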